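# Learning the Ancestors in a Tree HMM Takes Doubly Exponentially Many Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hidden Markov model with tree-structured hidden states, each cell type carries a chain whose transitions are steered by its parent. We ask how long the sequence at a leaf must be before it reveals the parameters of its unobserved ancestors, and whether the other leaves help.

With $m\ge3$ states per node, depth $d$, and explicit nondegeneracy conditions holding with a small fixed margin, the worst-case length $N$ satisfies
$$\Omega\big((m-1)^d\big)\le\log N\le O\big(d^3m^d\big).$$
The upper bound holds on every tree, including a path with one binary observation per position. The lower bound holds even when all leaves of a complete $b$-ary tree, $b\le m-2$, are observed without noise. The main tool is an inequality that bounds long products of matrices by how much the individual factors expand volumes.

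## 1 Introduction

This paper determines the statistical cost of leaving the ancestors in a tree HMM unobserved. Zhang, Song, Chen and Chaudhuri [1] use this model for chromatin data from related cell types. They observe that each root-to-leaf path is itself an HMM, and they learn it from third-order moments of observations made at every node of the path. They leave open how to proceed when internal nodes have no observations.

Their reduction to paths suggests a sharper question. *How much sequence from the last cell type on a path is needed to learn the whole path?* If positions were independent, no amount would be enough, because a product of stochastic matrices can be factored in many ways. In a tree HMM, however, each ancestor adds memory to the leaf's sequence.

We show that this memory can be decoded, at a cost roughly exponential in the number $m^{d+1}$ of joint states of the path. We also show that in the worst case the other leaves hardly help. On a complete binary tree with $D$ nodes and $m\ge4$, our bounds read
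$$\Omega\big(D^{\log_2(m-1)}\big)\le\log N\le O\big(D^{\log_2m}\log^3D\big).$$
For the six states used in [1], the two exponents are about $2.32$ and $2.58$.

The proofs use three ideas. *Ancestor Projectors* express the indicator of a parent's state by a short formula in operators belonging to its child. *Volume Accounting* applies these formulas in succession so that their logarithmic costs add, where direct substitution would multiply them. *Moment Hiding* gives the lower bound: each generation multiplies by $m-1$ the order of the moments needed to see the root.

### 1.1 Related Work

For independent positions, Chang [2] proved identifiability of latent trees, and Mossel and Roch [3] gave a polynomial learning algorithm. Both need branching and invertible matrices from parent to child. We assume neither.

Seen from its leaf, a path is an HMM in which many states share each emission law. It therefore falls outside the full-rank theory of [4] and the distinct-emission theorem of [5]. Results for generic HMMs [6, 7, 8] do not cover this measure-zero family. Sharan, Kakade, Liang and Valiant [9] prove upper and lower bounds for overcomplete HMMs with random emissions.

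The closest identification argument is due to Hu and Shum [10]; see also [11]. They recover one hidden chain from an operator whose eigenvalues are odds ratios of transition probabilities. Our separation assumption is a finite-state form of theirs, and Ancestor Projectors adapt their idea to many generations. We know of no earlier sample bound, upper or lower, for a chain of hidden ancestors of arbitrary depth.

Our matrix inequality begins by comparing two norms in a common orthogonal basis, as Bochi does in [12]. Our lower bound combines the classical matching of binomial moments with the idea of threshold secret sharing on a tree, which appears in Mossel and Peres [13].

## 2 The Model

**Probabilistic Model.** We are given a rooted tree with $D$ nodes and depth $d$, counted in edges. Each node $u$ has a hidden state $z^u_t\in[m]$, where $m\ge2$. A non-root node has $m$ column-stochastic *slices*
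$$T^u_a(j,i)=\Pr\big(z^u_{t+1}=j\mid z^u_t=i,\ z^{\mathrm{pa}(u)}_{t+1}=a\big),\qquad a\in[m].$$
The root is a Markov chain, and its transition matrix is its only slice. At each position the nodes are updated from the root downward with independent randomness.

Only the leaves are observed. Leaf $u$ emits $x^u_t\in[n]$ with probabilities $O^u(x,z^u_t)$. The data are $N$ consecutive positions of the stationary process.

For two models on the same tree, $\operatorname{dist}(\mathcal H,\mathcal H')$ is the largest difference between corresponding transition or emission entries, minimized over relabelings. A relabeling uses one permutation per node, so it is consistent across the tree.

**Lineages and Observable Operators.** The *lineage* of a leaf is its path from the root. The joint state $Z_t$ of a lineage is a Markov chain. Write $P$ for its transition matrix and $\pi$ for its stationary vector. Set
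$$A_x=\operatorname{diag}\big(O(x,z^{\rm leaf})\big)_z\,P\quad(x\in[n]),\qquad A_*=P,$$
where $*$ is a wildcard letter. For a word $w=x_1\cdots x_L$, put $A_w=A_{x_L}\cdots A_{x_1}$. The probability of seeing $w$ is $\mathbf 1^\top A_w\pi$.

**Patterns.** Take two leaves $u,v$, possibly equal, and two words $w,w'$. Let $p^{uv}(w,w')$ be the probability that $u$ shows $w$ ending at position $t$ and $v$ shows $w'$ starting at $t+1$. This *pattern* has length $L=|w|+|w'|$. Define
$$\Delta(\mathcal H,\mathcal H')=\sup_{u,v,w,w'}2^{-L}\,\big|p^{uv}(w,w')-p'^{\,uv}(w,w')\big|.$$

## 3 Algorithm

The estimator matches pattern frequencies. The difficulty is to show that matching them forces the parameters to match, and to find the precision this requires.

**Ancestor Projectors.** Let $E_j$ project onto the joint states in which a given node has state $j$. The operator
$$E_j\,(PE_iP^{-1})\,E_l\,(PE_{i'}P^{-1})\,E_j$$
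is diagonal, and on the range of $E_j$ its entries depend only on the parent's state. All other generations cancel. Interpolation then gives the parent's projectors.

**Volume Accounting.** Pattern frequencies give access to products of the $A_x$, so $P^{-1}$ has to be expanded in such products. With $M$ joint states, the Cayley–Hamilton theorem does this with coefficients of size $e^{O(dM)}$. Each generation raises that bound to a power of order $m$, so direct substitution gives only about $\exp(M^2)$.

Instead, we attach a norm to each generation and measure operators by how much they expand volumes. Inverting $P$ then costs a factor $1/|\det P|$, whichever norm is used. Lemma 3 turns these volume bounds into a comparison between the norms of consecutive generations.

### 3.1 The Full Algorithm

> **Algorithm 1: Pattern Matching**
>
> 1. Input: the tree, the leaf sequences, a margin $\gamma$ and a tolerance $\eta$.
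> 2. For every pattern of length $1\le L\le\log_2(1/\eta)$, let $\hat p$ be its number of occurrences divided by $N$.
> 3. Return any $\gamma$-regular model (defined below) that gives each such pattern a probability within $2^L\eta$ of $\hat p$.

We bound the sequence length only, and make no claim about the running time of Step 3.

### 3.2 Performance Guarantees

For positive matrices $T,T'$, define the pseudometric
$$\rho(T,T')=\max_{i,i',j,j'}\left|\log\frac{T(j,i)T(j',i')}{T(j,i')T(j',i)}-\log\frac{T'(j,i)T'(j',i')}{T'(j,i')T'(j',i)}\right|.$$

**Assumption 1 (Rank Condition).** Every slice has all entries and all singular values at least $\gamma$.

**Assumption 2 (Separation Condition).** At each non-root node, $\rho(T^u_a,T^u_b)\ge\gamma$ for $a\ne b$. At each leaf, any two columns of $O^u$ differ by at least $\gamma$ in some entry.

A model satisfying both is *$\gamma$-regular*. For positive transitions and full-rank emissions at every node, invertibility of the slices is equivalent to the path-wise rank condition of [1]. We do not need $O^u$ to have rank $m$. For every $n\ge2$, almost every model is $\gamma$-regular for some $\gamma>0$.

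Let $C$ be a sufficiently large absolute constant, and put
$$K_*=\exp\!\big(C(d+1)^3\,m^{d+4}\log(1/\gamma)\big).$$

**Theorem 1 (Stability).** Any two $\gamma$-regular models on the same tree satisfy
$$\operatorname{dist}(\mathcal H,\mathcal H')\le K_*\,\Delta(\mathcal H,\mathcal H').$$

**Theorem 2 (Sample Complexity).** Let $\mathcal H$ be $\gamma$-regular, let $0<\epsilon,\delta<1$, and suppose
$$N\ge K_*^3\,\epsilon^{-2}\log(2Dn/\delta).$$
With probability at least $1-\delta$, Algorithm 1 with $\eta=\epsilon/(2K_*)$ returns a model within distance $\epsilon$ of $\mathcal H$.

## 4 Lower Bounds

**Moment Hiding.** Suppose a node encodes a bit by drawing its state from one of two distributions whose first $m-2$ moments agree. Suppose also that its children read this state through coins whose bias is affine in the state. Then fewer than $m-1$ readings say nothing about the bit. If the children encode their readings in the same way, the threshold multiplies at each generation.

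**Theorem 3 (Lower Bound).** For every $m\ge3$ there is $\gamma>0$ with the following property. Let $d\ge1$ and $1\le b\le m-2$. On the complete $b$-ary tree of depth $d$ there are two $\gamma$-regular models with identity emissions, differing only at the root, such that:

1. their distance exceeds $2^{-m-1}$;
2. any collection of fewer than $(m-1)^d$ leaf symbols has the same joint law in both;
3. their laws on $N$ positions at all leaves are within total variation distance $N\,2^{-(m-1)^d}$.

Consequently, an estimator with accuracy $2^{-m-2}$ and success probability $2/3$ needs $N\ge\frac13\,2^{(m-1)^d}$.

The case $b=1$ is a single lineage. Part 2 rules out every method that uses only moments of order below $(m-1)^d$, whereas order three suffices in the fully observed setting of [1].

**Separation Cannot Be Dropped.** The following example is in the spirit of Pickard's process [14]. Take states $\pm1$, a symmetric root chain with correlation $s\in(0,1)$, and one noiselessly observed child with
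$$T_a(j,i)=\frac{(1+sij)(1+caj)}{2(1+scai)},\qquad 0<c<1.$$
The two slices are positive, invertible and distinct, but they have equal odds ratios.

Suppose that, given the child's past ending in $i$, the root has law $(1+cai)/2$. The next root state then has law $(1+scai)/2$, so the next pair $(a,j)$ has law $(1+sij)(1+caj)/4$. Thus the supposition propagates from the initial law $(1+cai)/4$, which is stationary. The child is a Markov chain with correlation $s$ for every $c$, and $c$ cannot be identified.

**Scope.** We do not close the gap between the bases $m-1$ and $m$, and we have no lower bound for $m=2$. In the hard models a child sees its parent through one bit. Theorem 3 therefore does not apply to the smaller class in which the matrices from parent to child are also invertible.

## Appendix A: Additional Notation

Constants hidden in $O(\cdot)$ are absolute from here on, and $\|\cdot\|$ is the standard Euclidean operator norm. Fix a lineage and number its nodes from $0$ (the root) to $h\le d$ (the leaf). Put
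$$M=m^{h+1},\qquad R=\gamma^{-(d+1)}.$$
Since $\gamma\le1/m$, we have $2\le M\le R$. Let $E^k_j$ be the diagonal projector onto $\{z:z^k=j\}$.

Let $U_k$ update coordinate $k$ with the slice selected by coordinate $k-1$, leaving the other coordinates fixed. For $k=0$ it uses the root's slice. Then $P=U_h\cdots U_0$, and $U_l$ commutes with $E^k_j$ when $l\ne k$. Each $U_k$ is a direct sum of slices, and each $A_x$ is nonnegative with column sums at most one. Hence
$$\|A_x\|,\ \|P\|,\ \|P^{-1}\|\le R,\qquad|\det P|\ge R^{-M},\qquad P_{yz},\ \pi_z\ge1/R.\tag{1}$$

A *test* is a finite real combination of words $f=\sum c_ww$. Its *weight* is $\operatorname{wt}(f)=\sum|c_w|2^{|w|}$, and we set $A_f=\sum c_wA_w$. Extending $p^{uv}$ bilinearly gives $p^{uu}(f,g)=\mathbf 1^\top A_gA_f\pi$ and
$$|p^{uv}(f,g)-p'^{\,uv}(f,g)|\le\operatorname{wt}(f)\operatorname{wt}(g)\,\Delta.\tag{2}$$

## Appendix B: Main Lemmas

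### B.1 Ancestor Projector Lemmas

For a slice $T$ and a state $j$, define the *signature* $\tau_j(T)$ by
$$\tau_j(T)_{i,l,i'}=T(j,i)\,T^{-1}(i,l)\,T(l,i')\,T^{-1}(i',j).$$
Its entries have modulus at most $\gamma^{-2}$. We first check that signatures determine odds ratios.

**Lemma 1.** If $T,T'$ satisfy Assumption 1, then for every $j$,
$$\rho(T,T')\le\gamma^{-16}\,\|\tau_j(T)-\tau_j(T')\|_\infty.$$

*Proof.* Let $\xi$ be the sup norm on the right. Since $\sum_cT(j,c)T^{-1}(c,j)=1$, some $c$ has $s:=T(j,c)T^{-1}(c,j)\ge1/m$. Put
$$Q(l,i)=\frac{T(l,i)\,T(j,c)}{T(l,c)\,T(j,i)},\qquad\text{so that}\qquad Q^{-1}(i,l)=\frac{T(j,i)\,T^{-1}(i,l)\,T(l,c)}{T(j,c)}.$$
Define $s',Q'$ from $T'$ with the same $c$. The entries of $Q,Q'$ lie in $[\gamma^2,\gamma^{-2}]$, and those of their inverses have modulus at most $\gamma^{-2}$.

We have $\tau_j(T)_{i,l,c}=s\,Q^{-1}(i,l)$. Column $c$ of $Q$ is $\mathbf 1$, so the entries of $Q^{-1}$ sum to one. The same holds for $T'$, and therefore $|s-s'|\le m^2\xi$. The identity
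$$s(Q^{-1}-Q'^{-1})=(sQ^{-1}-s'Q'^{-1})+(s'-s)Q'^{-1}$$
bounds the entries of $Q^{-1}-Q'^{-1}$ by $2m^3\gamma^{-2}\xi$.

From $Q'-Q=Q(Q^{-1}-Q'^{-1})Q'$, the logarithms of corresponding entries of $Q$ and $Q'$ differ by at most $2m^5\gamma^{-8}\xi$. Scaling rows and columns preserves odds ratios, so
$$\rho(T,T')=\rho(Q,Q')\le8m^5\gamma^{-8}\xi\le\gamma^{-16}\xi.\qquad\square$$

A *formula* is built by sums and products from given matrices and from scalar matrices of modulus at most $\gamma^{-17}$. Its *size* counts all occurrences of these inputs.

**Lemma 2 (Ancestor Projectors).** For $k\ge1$ and $\omega=(i,l,i')$,
$$H^k_{j,\omega}:=E^k_jPE^k_iP^{-1}E^k_lPE^k_{i'}P^{-1}E^k_j=\sum_a\tau_j(T^k_a)_\omega\,E^{k-1}_aE^k_j.\tag{3}$$
Each $E^{k-1}_a$ has a formula of size $O(m^2)$ in $P$, $P^{-1}$ and the $E^k_j$. Each $E^h_j$ has a formula of size $O(m)$ in $P^{-1}$ and the $A_x$.

*Proof.* Let $\Lambda=U_h\cdots U_{k+1}$. The commutation relations give $PE^k_iP^{-1}=\Lambda U_kE^k_iU_k^{-1}\Lambda^{-1}$. Thus $H^k_{j,\omega}$ is the conjugate by $\Lambda$ of the same expression with $U_k$ in place of $P$. Multiplying out that expression on each block $z^{k-1}=a$ gives the right side of (3), which commutes with $\Lambda$. This proves (3).

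By Lemma 1 and Assumption 2, for each $j$ and $a\ne b$ there is an index $\omega=\omega(j,a,b)$ at which $\tau_j(T^k_a)$ and $\tau_j(T^k_b)$ differ by at least $\gamma^{17}$. Comparing diagonal entries shows that
$$E^{k-1}_a=\sum_jE^k_j\prod_{b\ne a}\frac{H^k_{j,\omega}-\tau_j(T^k_b)_\omega I}{\tau_j(T^k_a)_\omega-\tau_j(T^k_b)_\omega}.$$
At the leaf, choose $x=x(i,j)$ with $|O(x,j)-O(x,i)|\ge\gamma$. Then
$$E^h_j=\prod_{i\ne j}\frac{A_xP^{-1}-O(x,i)I}{O(x,j)-O(x,i)}.\qquad\square$$

### B.2 Volume Lemmas

Let $|\cdot|$ be any Euclidean norm on $\mathbb R^M$, and use the same symbol for its operator norm. With singular values taken in this norm, define the *volume expansion*
$$\mu(X)=\prod_{i=1}^M\max(1,\sigma_i(X))=\max_{0\le q\le M}|\wedge^qX|.$$
It bounds every minor of $X$ in a $|\cdot|$-orthonormal basis, and it satisfies
$$\mu(XY)\le\mu(X)\mu(Y),\qquad\mu(X+Y)\le2^M\mu(X)\mu(Y),\qquad\mu(X^{-1})=\frac{\mu(X)}{|\det X|}.\tag{4}$$
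The first and third relations follow from the two definitions. For the second, take exterior powers of order at most $M$ in $X+Y=[I\ I]\,(X\oplus Y)\,[I\ I]^\top$.

In the next lemma, each matrix is charged for its volume expansion only twice, however often it occurs in the product.

**Lemma 3 (Products and Volumes).** Let $R\ge1$, and suppose $X_1,\dots,X_s$ have standard norm at most $R$. For every Euclidean norm $|\cdot|$, every product $W$ of $L$ factors drawn from these matrices satisfies
$$|W|\le(MR)^L\prod_{e=1}^s\Big((6M)^{2M}\mu(X_e)\Big)^2.$$

*Proof.* The case $L=0$ is trivial. Dividing the matrices by $R$ does not increase $\mu$, so assume $R=1$.

Choose a basis that is orthonormal for the standard norm and orthogonal for $|\cdot|$. Order it so that its $|\cdot|$-lengths satisfy $\ell_1\le\dots\le\ell_M$. In this basis, each $X=X_e$ has entries of modulus at most one. In the corresponding $|\cdot|$-orthonormal basis its entries are $Y_{ij}=X_{ij}\ell_i/\ell_j$.

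A *ladder* is a possibly empty list of index pairs, called rungs, with
$$j_1<i_1\le j_2<i_2\le\dots\le j_q<i_q.$$
Its *value* for $X$ is $\prod_a|Y_{i_aj_a}|$. Put $\lambda=(6M)^2$.

*Step 1: every ladder has value at most $\lambda^M\mu(X)$.* Choose a ladder maximizing $\lambda^{-q}$ times its value. All ladders have fewer than $M$ rungs, so it suffices to show that this one has value at most $2\mu(X)$. That is clear if it is empty.

Otherwise let $B_{ab}=X_{i_aj_b}$. For $a>b$, replacing rungs $b,\dots,a$ by the single rung $(j_b,i_a)$ cannot increase the objective. Since $\prod_{c=b}^a\ell_{i_c}/\ell_{j_c}\le\ell_{i_a}/\ell_{j_b}$, this gives
$$|B_{ab}|\le\lambda^{-(a-b)}\prod_{c=b}^a|B_{cc}|.$$
Let $\sigma$ be a permutation of $[q]$. Every point it moves lies in an interval $[b,\sigma(b)]$ with $\sigma(b)>b$. Its upward and downward displacements have equal totals, and all entries of $B$ have modulus at most one. Hence
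$$\prod_b|B_{\sigma(b)b}|\le\lambda^{-\frac12\sum_b|\sigma(b)-b|}\prod_c|B_{cc}|.$$
Summed over all $\sigma$, the prefactors are at most
$$\Big(\sum_{k\in\mathbb Z}(6M)^{-|k|}\Big)^q=\Big(1+\frac2{6M-1}\Big)^q\le e^{1/3}<\frac32.$$
The identity permutation contributes $1$ to this sum, so $|\det B|\ge\frac12\prod_c|B_{cc}|$. After multiplying by $\prod_c\ell_{i_c}/\ell_{j_c}$, this says that the ladder's value is at most twice the modulus of a minor of $Y$. That proves Step 1.

*Step 2: a path is dominated by $2s$ ladders.* In the $|\cdot|$-orthonormal basis, an entry of $W$ is a sum over $M^{L-1}$ index paths $k_0,\dots,k_L$. A path contributes $\ell_{k_L}/\ell_{k_0}$ times a product of $X$-entries. If $k_L\le k_0$, this has modulus at most one.

Otherwise the intervals $[k_{t-1},k_t]$ of the upward steps cover $[k_0,k_L]$. Select a minimal subcover. The ratio $\ell_{k_L}/\ell_{k_0}$ is at most the product of $\ell_{k_t}/\ell_{k_{t-1}}$ over the selected steps. The contribution is therefore bounded in modulus by the product of the selected $Y$-entries.

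When a minimal cover is ordered by left endpoints, alternate intervals are disjoint. Group the selected steps by their parity in this order and by the matrix they use. This gives two ladders for each $X_e$. Apply Step 1 to each, sum over paths, and bound $|W|$ by $M$ times its largest entry. $\square$

We can now prepare any joint state with a test on the leaf's past, and detect it with a test on the leaf's future.

**Lemma 4 (Conditioning).** There is $K\ge R^{d+1}$, with
$$\log K=O\big((d+1)^3m^{d+4}\log(1/\gamma)\big),$$
such that every joint state $z$ has tests $f_z,g_z$ of weight at most $K$ satisfying
$$A_{f_z}\pi=e_z,\qquad\mathbf 1^\top A_{g_z}=e_z^\top.$$

*Proof.* Let $\mathcal S_{h+1}$ consist of all the $A_x$, including $A_*=P$. For $0\le k\le h$, let $\mathcal S_k$ consist of $P$ and all $E^l_j$ with $l\ge k$. Define
$$\|v\|_{(k)}=\inf\Big\{\sum_i|c_i|R^{2L_i}:\ v=\sum_ic_iW_i\pi\Big\},$$
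where the sums are finite and $W_i$ is a product of $L_i\ge0$ members of $\mathcal S_k$.

The unital algebra generated by $\mathcal S_k$ contains $P^{-1}$ by Cayley–Hamilton. By Lemma 2 it then contains every $E^l_j$. Since
$$e_z=\pi_z^{-1}E^0_{z^0}\cdots E^h_{z^h}\,\pi,\tag{5}$$
the infimum is finite. It is at least $\|v\|_\infty$, because every $W_i\pi$ has entries in $[0,1]$. So it is a norm. In this norm, $\pi$ has length at most one and each member of $\mathcal S_k$ has operator norm at most $R^2$.

Fix $k\le h$. John's theorem [15] says that every norm on $\mathbb R^M$ is within a factor $\sqrt M$ of a Euclidean norm. Choose a Euclidean norm with $|v|\le\|v\|_{(k+1)}\le\sqrt M\,|v|$, and compute $\mu$ in it. Then:

- each $X\in\mathcal S_{k+1}$ has $|X|\le R^3$, so $\mu(X)\le R^{3M}$;
- by (1) and (4), $\mu(P^{-1})\le R^{4M}$;
- by Lemma 2 and (4), $\mu(E^k_j)\le R^{O(m^2M)}$.

The set $\mathcal S_k$ consists of these $m$ new projectors and at most $md+1$ members of $\mathcal S_{k+1}$. Apply Lemma 3 to it, using $MR\le R^2$. Every product $W$ of $L$ members of $\mathcal S_k$ satisfies
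$$\|W\pi\|_{(k+1)}\le\sqrt M\,|W|\le K_0R^{2L},\qquad K_0=R^{O((m^3+md)M)}.$$
The triangle inequality now gives $\|v\|_{(k+1)}\le K_0\|v\|_{(k)}$ for all $v$.

By (5), $\|e_z\|_{(0)}\le R^{2h+3}$. Therefore $\|e_z\|_{(h+1)}\le K_0^{h+1}R^{2h+3}$. Since $R^2\ge2$, a representation within a factor two of the infimum provides $f_z$. For $g_z$, transpose every matrix and formula and replace $\pi$ by $\mathbf 1$. $\square$

## Appendix C: Putting Everything Together

### C.1 Proof of Theorem 1

Primes refer to $\mathcal H'$. We first treat one lineage, and then check that different lineages agree on their labels.

**(1) An approximate change of basis.** Take the tests of Lemma 4 for both models, and define $\Gamma,\tilde\Gamma$ by
$$\Gamma e_z=A'_{f_z}\pi',\qquad e_y^\top\tilde\Gamma=\mathbf 1^\top A_{g'_y}.$$
Let $w$ be empty or a single letter. Then
$$(A'_w\Gamma)_{yz}=\mathbf 1^\top A'_{g'_y}A'_wA'_{f_z}\pi',\qquad(\tilde\Gamma A_w)_{yz}=\mathbf 1^\top A_{g'_y}A_wA_{f_z}\pi.$$
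By (2) these differ by at most $2K^2\Delta$. Also by (2), $|\mathbf 1^\top\Gamma e_z-1|\le K\Delta$. So for some $\xi=R^{O(1)}K^2\Delta$,
$$\|\Gamma-\tilde\Gamma\|\le\xi,\qquad\|\Gamma A_x-A'_x\Gamma\|\le\xi,\qquad\|\Gamma^\top\mathbf 1-\mathbf 1\|_\infty\le\xi.\tag{6}$$

Write $\partial(X,X')=\|\Gamma X-X'\Gamma\|$. Direct expansion gives
$$\partial(XY,X'Y')\le\partial(X,X')\|Y\|+\|X'\|\,\partial(Y,Y'),\qquad\partial(P^{-1},P'^{-1})\le R^2\xi.\tag{7}$$
For diagonal $X$ and $X'$ we also have
$$|\Gamma_{yz}|\,|X_{zz}-X'_{yy}|\le\partial(X,X').\tag{8}$$

**(2) The change of basis is nearly a relabeling.** We relabel $\mathcal H'$ from the leaf upward. This permutes the rows of $\Gamma$ and $\tilde\Gamma$ and preserves (6). Once node $k$ has been relabeled, put
$$\xi_k=\max\{|\Gamma_{yz}|:y^k\ne z^k\}.$$

At the leaf, match a column of $O$ with a column of $O'$ if their sup distance is below $\gamma/2$. By Assumption 2 this is a partial matching. Extend it to a permutation and relabel. Applying (7) and (8) to the diagonal matrices $A_xP^{-1}$ and $A'_xP'^{-1}$ gives $\xi_h\le R^{O(1)}\xi$.

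Suppose node $k\ge1$ has been relabeled. Then $\partial(E^k_j,E^k_j)\le M\xi_k$, so (7) gives
$$\partial(H^k_{j,\omega},H'^{\,k}_{j,\omega})\le R^{O(1)}(\xi_k+\xi).$$
Take $y,z$ with $y^k=z^k$, and put $a=z^{k-1}$ and $a'=y^{k-1}$. By (3), (8) and Lemma 1,
$$|\Gamma_{yz}|\,\rho(T^k_a,T'^{\,k}_{a'})\le R^{O(1)}(\xi_k+\xi).$$
The pairs $(a,a')$ with $\rho<\gamma/2$ again form a partial matching. Extend it and relabel node $k-1$. Entries with $y^k\ne z^k$ are already at most $\xi_k$, so $\xi_{k-1}\le R^{O(1)}(\xi_k+\xi)$.

On reaching the root, every off-diagonal entry of $\Gamma$ is at most $R^{O(d+1)}\xi\le K^{O(1)}\Delta$. The column sums in (6) then place $\Gamma$ within $K^{O(1)}\Delta$ of $I$. By (6), the same holds for $\tilde\Gamma$, and $\|A_x-A'_x\|\le K^{O(1)}\Delta$ for all $x$, including $*$.

For $k\ge1$ and any $z$ with $z^k=i$,
$$T^k_a(j,i)=\frac{\sum_{y:\,y^{k-1}=a,\ y^k=j}P_{yz}}{\sum_{y:\,y^{k-1}=a}P_{yz}}.$$
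The root's slice is a marginal of $P$, and $O(x,z^h)=(A_x)_{zz}/P_{zz}$. All denominators are at least $1/R$. The parameters on this lineage therefore agree to within $K^{O(1)}\Delta$.

**(3) The labels are globally consistent.** Let $c$ be a common ancestor of leaves $u$ and $v$. Part (2) gives two bijections $\sigma_u,\sigma_v$ from the states of $c$ in $\mathcal H$ to its original states in $\mathcal H'$. We show that they coincide.

Fix states $a,a'$. On the lineage of $u$, take $f=f_z$ for some $z$ with $z^c=a$. On the lineage of $v$, take $g=\sum_{y:\,y^c=a'}g'_y$. Write $f=\sum c_ww$, and let
$$F=\sum_wc_w\,1\{u\text{ shows }w\text{ ending at }t\},\qquad|F|\le K.$$
In either model, the Markov property gives
$$p^{uv}(f,g)=\mathbb E\big[F\cdot(\mathbf 1^\top A^v_g)_{Z^v_t}\big],\qquad\mathbb E\big[F\,1\{Z^u_t=y\}\big]=(A^u_f\pi^u)_y.$$

Under $\mathcal H'$, the factor multiplying $F$ is exactly $1\{z^c_t=a'\}$. Hence $p'^{\,uv}(f,g)=\sum_{y:\,y^c=a'}\Gamma^u_{yz}$, which is within $K^{O(1)}\Delta$ of $1\{\sigma_u(a)=a'\}$.

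Under $\mathcal H$, that factor is read from a sum of rows of $\tilde\Gamma^v$, so it is uniformly within $K^{O(1)}\Delta$ of $1\{\sigma_v(z^c_t)=a'\}$. Since $A^u_f\pi^u=e_z$, the value $p^{uv}(f,g)$ is within $K^{O(1)}\Delta$ of $1\{\sigma_v(a)=a'\}$.

By (2), the two indicators differ by at most $K^{O(1)}\Delta\le K_*\Delta$. If $K_*\Delta<1$ they are equal, so $\sigma_u=\sigma_v$ and the theorem follows from part (2). If $K_*\Delta\ge1$, the theorem holds because $\operatorname{dist}\le1$. $\square$

### C.2 Proof of Theorem 2

Fix a pattern of length $L\ge1$. The union of its two lineages is a Markov chain whose transition probabilities are all at least $R^{-2}$. Two copies of it can therefore be coupled to meet with probability at least $R^{-2}$ at each step.

Reveal the states and emissions of these lineages one position at a time. Changing position $t$ affects at most $L$ windows that contain $t$. It changes the probability of an occurrence starting at $t+s$ by at most $(1-R^{-2})^s$. The Doob martingale of the pattern count thus has increments at most $L+R^2\le2LR^2$.

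The bias of $\hat p$ is at most $L/N\le2^L\eta/2$. Azuma's inequality, together with $4^L\ge L^3$, gives
$$\Pr\big(|\hat p-p|>2^L\eta\big)\le2\exp\!\Big(-\frac{NL\eta^2}{32R^4}\Big).$$
There are at most $D^2(4n)^L$ patterns of length $L$. The failure probabilities therefore sum to at most $\delta$ once $N$ exceeds a constant multiple of $R^4\eta^{-2}\log(2Dn/\delta)$, which the hypothesis ensures.

Outside the failure event, the true model is feasible in Step 3. Any feasible model is then within $2\eta$ of it in $\Delta$, since patterns longer than $\log_2(1/\eta)$ contribute at most $\eta$. Theorem 1 completes the proof. $\square$

## Appendix D: Proof of Theorem 3

**(1) The models.** Put $r=m-1>b$, and label the states $0,\dots,r$. Let $\nu_0$ and $\nu_1$ be the $\mathrm{Binomial}(r,1/2)$ law conditioned on being even and odd, respectively. Every polynomial $\phi$ of degree below $r$ satisfies $\sum_j(-1)^j\binom rj\phi(j)=0$, so it has the same mean under both laws.

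For $\theta\in(0,1)$, put
$$\nu_\theta=(1-\theta)\nu_0+\theta\nu_1,\qquad S_\theta=\alpha I+(1-\alpha)\nu_\theta\mathbf 1^\top,\qquad\alpha=64^{-b}.$$
Every non-root node has slices $T_a=S_{\theta(a)}$, where $\theta(a)=(a+1)/(r+2)$. The root uses $S_{1/2}$ in one model and $S_{3/4}$ in the other.

Each $S_\theta$ is positive and has eigenvalues $1$ and $\alpha$. Its odds ratio on rows $0,1$ and columns $0,2$ is
$$1+\frac{\alpha}{(1-\alpha)(1-\theta)\nu_0(0)},$$
which is strictly increasing in $\theta$. For a given $m$ only finitely many slices occur, so both models are $\gamma$-regular with $\gamma=\gamma(m)$.

All entries of $S_{1/2}$ are at least $(1-\alpha)2^{-r}$, while $S_{3/4}$ has an entry equal to half of this. That proves part 1.

**(2) Live blocks.** Construct the stationary process on $\mathbb Z$ as follows. Each node *refreshes* at each position independently with probability $1-\alpha$. A *block* runs from one refresh up to the position before the next.

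Each block draws a bit $\beta$, and then holds a state drawn from $\nu_\beta$. For a root block, the bit has mean $1/2$ or $3/4$, according to the model. For any other block it has mean $\theta(a)$, where $a$ is the parent's state at the start of the block.

Condition on all refresh times, which have the same law in both models. Call a leaf block *live* if it contains an observed position. Call an internal block live if it contains the starts of at least $r$ live blocks of that node's children.

Consider an internal block that is not live, and let $a$ be its state. The probability of any outcome for the bits of the live child blocks starting in it is a polynomial in $a$ of degree below $r$. After averaging over $a$, it does not depend on the block's own bit. Distinct blocks use independent randomness. So the conditional law of the live bits at one depth, given all bits at the depth above, depends only on the live bits above.

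Iterating, the two models give the observations the same conditional law unless some root block is live. A live root block requires at least $r^d$ live leaf blocks. This proves part 2.

**(3) Live root blocks are rare.** Now let positions $1,\dots,N$ be observed at all leaves. Define a *witness* at $(u,t)$ recursively.

- If $u$ is a leaf, the witness is the pair $(u,t)$ and has mass $1$.
- Otherwise it consists of $r$ distinct pairs $(v,t')$, with $v$ a child of $u$ and $t'\ge t$, together with a witness at each. If the latest of these $r$ times is $t+\ell$, its mass is $\alpha^\ell$ times the product of the $r$ masses.

A witness *occurs* if each of its pairs starts a live block, and each block contains the starts selected directly beneath it. Every live root block has an occurring witness. In an occurring witness, different pairs at the same node start different blocks. The corresponding intervals $(t,t+\ell]$ are therefore disjoint and contain no refresh. So the probability that a given witness occurs is at most its mass.

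For a given $\ell$ there are at most $2^{b(\ell+1)}$ choices of the $r$ pairs. A choice exists only if $b(\ell+1)\ge r>b$, which forces $\ell\ge1$ and $\ell\ge r/(2b)$. The sum of $\alpha^\ell$ over all choices is thus at most
$$\sum_{\ell\ge r/(2b)}(4^b\alpha)^\ell\le2\cdot4^{-r}\le2^{-r}.$$
A witness at the root has $1+r+\dots+r^{d-1}\ge r^{d-1}$ internal pairs. Hence the witnesses at $(\text{root},0)$ have total mass at most $2^{-r^d}$.

It remains to count translates. Each leaf has only one live block starting at or before position $1$. Since $r>b$, the latest leaf start in an occurring witness lies in $[2,N]$. So at most $N$ translates of any witness can occur, and a live root block exists with probability at most $N2^{-r^d}$. This proves part 3.

Finally, by part 1, an estimator with accuracy $2^{-m-2}$ and success probability $2/3$ distinguishes the two models with advantage at least $1/3$. Part 3 then forces $N2^{-r^d}\ge1/3$. $\square$
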